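# CONTACT SETS AND A MAXIMUM PRINCIPLE FOR THE DUALITY GAP OF CONVEX VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal and Lagrange dual values of a convex vector optimization problem are two hypersurfaces. We ask on which sets they can coincide. We consider feasible convex problems with continuous data, closed constraints and finite dual value. They are posed on a normed space $X$ and take values in a separable Banach space $Y$ with $\dim Y\ge2$, ordered by a closed pointed convex cone $K$ with nonempty interior. If $K$ has a bounded base, and $X$ is infinite-dimensional or of larger dimension than $Y$, then every closed set of parameters occurs as a contact set. In all other cases the duality gap obeys a maximum principle, so the two values are equal as soon as they agree outside a bounded set. In finite dimensions, a nonempty compact contact set cannot exist if $\dim X<\dim Y$, and is homeomorphic to a convex set if $\dim X=\dim Y$. For second-order cone programs with semialgebraic $K$, the contact sets are exactly the closed semialgebraic sets.

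**Keywords:** *Characterizing set, contact set, maximum principle, vector optimization, zero duality gap.*

## 1. Introduction

The duality gap of a scalar program is a number. In vector optimization the optimal values are sets, and several notions of zero gap are possible (Bigi and Pappalardo, 2005). Long and Mo (2020) speak of a *weak* zero duality gap when the primal and dual values meet, and of a *strong* one when they are equal. They express both properties as closure conditions on the characterizing set of Dinh *et al.* (2020), where the strong criterion first appeared. Later work gives criteria for stable strong vector duality (Dinh and Long, 2021) and for strong duality of perturbed conic programs (Khanh *et al.*, 2026). Nonzero gaps of scalar programs have been studied as functions of the data (Vinh *et al.*, 2016; Zălinescu, 2022) and through the structure of semidefinite programs (Pataki, 2018).

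The vector criteria decide whether the common part of the two values is nonempty, and whether it is everything. To our knowledge, it has not been asked what this common part can be in between. We study this question for the convex problem

$$(\mathrm{VP})\qquad \operatorname{WInf}\{F(x):x\in C,\ G(x)\in-S\},$$

where $F:X\to Y$ and $G:X\to Z$ are continuous, $C$ and $S$ are closed, the problem is feasible, and its dual value is finite. Both values are graphs over a hyperplane $Y_0\subset Y$. Their difference is the *gap function* $\gamma\ge0$, and its zero set is the *contact set*.

With $n$ variables and $m\ge2$ objectives, the answer is the same for every closed pointed convex ordering cone $K$ with nonempty interior:

| | $n\le m-1$ | $n=m$ | $n\ge m+1$ |
|---|---|---|---|
| Maximum principle for $\gamma$ | holds | holds | can fail |
| Minimum principle for $\gamma$ | holds | can fail | can fail |
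| Nonempty compact contact sets | none | the convex ones, up to homeomorphism | all |

The thresholds for the two principles remain exact when $X$ is normed, $Y$ is a separable Banach space and $K$ has a bounded base. If $K$ has no bounded base, both principles always hold (Theorems 2 and 3). When $Y$ is separable and there are enough variables, we describe all contact sets, with or without a bounded base (Theorem 1). The maximum principle also gives a criterion for strong zero duality gap: under its hypotheses, the closure condition of Long and Mo need only be checked on lines far from the origin (Corollary 1).

Several ingredients are classical. Our constructions use Duffin's example of a duality gap (see Borwein and Lewis, 2006, Section 3.2) and the lattice operations on differences of convex functions (Hartman, 1959). That closed subsets of a Hilbert space are zero sets of such differences goes back to Asplund (1969). Here the convex functions must also be monotone, which can change the answer. The measure argument behind the maximum principle was suggested by the comparison principle for the Monge–Ampère equation (see Rauch and Taylor, 1977).

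Section 2 contains notation and lemmas on convex upper sets. Section 3 introduces the gap function. The main theorems are proved in Section 4, and Section 5 treats linear programming over second-order cones.

## 2. Preliminaries

Throughout, $X$ is a normed space, $Y$ is a Banach space and $Z$ is a locally convex Hausdorff space, all real. Put $n=\dim X$ and $m=\dim Y\ge2$. Every infinite dimension is recorded as $\infty$, with $\infty\pm1=\infty$. Thus $n\ge m+1$ means that $n=\infty$ or $m<n<\infty$.

Let $K\subset Y$ be a closed pointed convex cone with nonempty interior, and let $K^+$ be its dual cone. Fix $k_0\in\operatorname{int}K$ and put
$$B=\{y^*\in K^+:\langle y^*,k_0\rangle=1\}.$$
A functional $y^*$ is *uniformly positive* if $\langle y^*,k\rangle\ge c\|k\|$ on $K$ for some $c>0$. The cone has a *bounded base* exactly when such a functional exists. This is always so for $m<\infty$. It is not so for the usual cones of $C[0,1]$ and $\ell^\infty$.

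Fix $e^*\in B$, chosen uniformly positive if $K$ has a bounded base, and set
$$Y_0=\ker e^*,\qquad \pi(y)=y-\langle e^*,y\rangle k_0 .$$

For $\emptyset\ne D\subset Y$, the weak infimum $\operatorname{WInf}D$ is the boundary of $D+K$ if $D+K\ne Y$, and is $\{-\infty_Y\}$ otherwise. The weak supremum is defined symmetrically (Tanino, 1992).

An *upper set* is a closed convex set $E$ with $\emptyset\ne E\ne Y$ and $E+K=E$. Following Gerth and Weidner (1990), we associate with it the function
$$\varphi_E(y)=\inf\{t\in\mathbb R:y+tk_0\in E\}.$$
A *weight of $E$ at* $u\in Y_0$ is an element of $B$ that attains its minimum over $E$ at $u+\varphi_E(u)k_0$. Let $\Phi$ be the set of convex functions $\varphi:Y\to\mathbb R$ such that
$$\varphi(y+k)\le\varphi(y),\qquad \varphi(y+tk_0)=\varphi(y)-t\qquad(y\in Y,\ k\in K,\ t\in\mathbb R).$$
This set is stable under convex combinations, finite maxima and finite-valued pointwise limits. It contains $\alpha-y^*$ for all $\alpha\in\mathbb R$ and $y^*\in B$.

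**Lemma 1.** *The following assertions hold.*

(i) *The functions in $\Phi$ have a common Lipschitz constant.*

(ii) *The map $E\mapsto\varphi_E$ is a bijection from the upper sets onto $\Phi$. One has $E=\{\varphi_E\le0\}$ and $\partial E=\{\varphi_E=0\}$.*

(iii) *An upper set $E$ has a weight at each $u\in Y_0$, and every such weight $y^*$ satisfies*
$$\varphi_E(y)\ge\varphi_E(u)-\langle y^*,y-u\rangle\qquad(y\in Y).\tag{1}$$

*Proof.* (i) Let $K$ contain the closed ball of radius $\rho>0$ about $k_0$. Then $y'-y+\rho^{-1}\|y'-y\|k_0\in K$, so $\varphi(y')\le\varphi(y)+\rho^{-1}\|y'-y\|$.

(ii) Take $a\in E$ and $b\notin E$. For large $t$ one has $y+tk_0\in a+K$ and $y-tk_0\in b-K$, so $\varphi_E$ is finite. The remaining assertions follow directly from the definitions and (i).

(iii) Since $E$ has interior points, some $y^*\neq0$ attains its minimum over $E$ at the boundary point $u+\varphi_E(u)k_0$. It belongs to $K^+$, so it can be normalized to lie in $B$. Evaluating a weight at $y+\varphi_E(y)k_0\in E$ gives (1). □

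*For the rest of this section, assume that $K$ has a bounded base.*

**Lemma 2.** (i) *There is $\eta>0$ such that $f\circ\pi-e^*\in\Phi$ for every convex $\eta$-Lipschitz function $f:Y_0\to\mathbb R$.*

(ii) *Every $K$-convex mapping $F:\mathbb R^r\to Y$ is locally Lipschitz.*

*Proof.* (i) It suffices to choose $\eta$ with $\eta\|\pi k\|\le\langle e^*,k\rangle$ on $K$.

(ii) For $y^*\in Y^*$ and large $\lambda$ one has $y^*+\lambda e^*\in K^+$. Hence $y^*\circ F$ is a difference of finite convex functions, and is Lipschitz on each ball. Apply the uniform boundedness principle to the difference quotients of $F$ on that ball. □

A *system with $r$ variables* consists of a $K$-convex mapping $F:\mathbb R^r\to Y$ and a downward directed family $(A_j)$ of closed convex subsets of $\mathbb R^r$ with $A_\infty:=\bigcap_jA_j\ne\emptyset$. The family may consist of one set. The *image* of the system is
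$$E=\bigcap_j\overline{F(A_j)+K}.$$
A vector $d\ne0$ is *improving* if
$$A_\infty+\mathbb R_+d\subset A_\infty\quad\text{and}\quad F(x+td)\in F(x)-K\quad(x\in\mathbb R^r,\ t\ge0).$$
The system is *reduced* if it has no improving vector. In particular, a system with no variables is reduced.

**Lemma 3.** *For a reduced system, the sets $\{x\in A_\infty:F(x)\in y-K\}$, $y\in Y$, are compact, and $E=F(A_\infty)+K$.*

*Proof.* These sets are closed and convex. Suppose that one of them contains a ray with direction $d$. Then $d$ is a recession direction of $A_\infty$. For $y^*\in K^+$, the finite convex function $y^*\circ F$ is bounded above on the ray, so it is nonincreasing in the direction $d$ from every point (Rockafellar, 1970, Theorems 8.3 and 8.6). By the bipolar theorem $d$ is improving, a contradiction. This proves compactness.

Clearly $F(A_\infty)+K\subset E$. Let $y\in E$. The sets
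$$D_{j,\varepsilon}=\{x\in A_j:F(x)\in y+\varepsilon k_0-K\},\qquad\varepsilon>0,$$
are nonempty, closed, convex and downward directed. Fix $a\in A_\infty$ and take $\lambda>0$ so large that $a\in D_{j,\lambda}$ for all $j$.

Suppose that every $D_{j,\lambda}$ is unbounded. Then the sets of unit vectors $d$ with $a+\mathbb R_+d\subset D_{j,\lambda}$ are nonempty, compact and downward directed. A common element gives a ray in $\bigcap_jD_{j,\lambda}$, which was just excluded. So some $D_{j,\lambda}$ is compact, and all the sets $D_{j,\varepsilon}$ have a common point $x$. Then $x\in A_\infty$ and $y\in F(x)+K$. □

**Lemma 4.** *Suppose that a system has an improving vector $d$, and that a uniformly positive functional $y^*$ is bounded below on its image $E$. Choose coordinates $x=(\xi,t)$ with $d=(0,1)$. Let $\tilde A_j$ be the closure of the projection of $A_j$ onto the $\xi$-space. Then*
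$$\tilde F(\xi)=\lim_{t\to+\infty}F(\xi,t)$$
*exists for every $\xi$, and $(\tilde F,(\tilde A_j))$ is a system with $r-1$ variables and image $E$. Moreover, $F(\mathbb R^r)\subset\tilde F(\mathbb R^{r-1})+K$.*

*Proof.* Put $f=y^*\circ F$. The function $\xi\mapsto\inf_tf(\xi,t)=\lim_{t\to+\infty}f(\xi,t)$ is convex and never equals $+\infty$. It is finite at the projection of any $a\in A_\infty$, because $F(a+\mathbb R_+d)\subset E$. Hence it is finite everywhere.

For $s\le t$, uniform positivity gives
$$c\|F(\xi,s)-F(\xi,t)\|\le f(\xi,s)-f(\xi,t).$$
Thus the limit $\tilde F(\xi)$ exists. Since $K$ is closed, $\tilde F$ is $K$-convex and $F(\xi,t)\in\tilde F(\xi)+K$. By Lemma 2, $\tilde F$ is continuous.

The sets $\tilde A_j$ are downward directed and contain the projection of $A_\infty$. Each $A_j$ has $d$ as a recession direction, so $\tilde F(\tilde A_j)\subset\overline{F(A_j)}$. Together with $F(A_j)\subset\tilde F(\tilde A_j)+K$, this shows that the two images are equal. □

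**Lemma 5.** *Let $E\ne Y$ be the image of a system with $r$ variables. Put $r'=r$ if the system is reduced and $r'=r-1$ otherwise. Let $U\subset Y_0$ be nonempty and open, and suppose that all weights of $E$ at points of $U$ are uniformly positive. Then:*

(i) $m-1\le r'$;

(ii) *$m\le r'$, provided that for each $u\in U$ there is $t<\varphi_E(u)$ with $u+tk_0\in\overline{F(\mathbb R^r)+K}$.*

*Proof.* A weight is bounded below on $E$, so Lemma 4 can be applied until the system is reduced. By Lemma 3, we obtain $q\le r'$, a $K$-convex mapping $\hat F:\mathbb R^q\to Y$ and a closed convex set $\hat A$ such that
$$E=\hat F(\hat A)+K,\qquad F(\mathbb R^r)\subset\hat F(\mathbb R^q)+K.$$
Let $u\in U$ and let $y^*$ be a weight at $u$. Write $u+\varphi_E(u)k_0=\hat F(\xi)+k$ with $\xi\in\hat A$ and $k\in K$. Minimality of $y^*$ at this point gives $\langle y^*,k\rangle=0$, hence $k=0$. Thus $u=\pi\hat F(\xi)$, and $\xi$ minimizes $y^*\circ\hat F$ on $\hat A$.

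(i) We have $U\subset\pi\hat F(\mathbb R^q)$, and $\pi\hat F$ is locally Lipschitz. So $U$ has zero $(q+1)$-dimensional Hausdorff measure. Since $U$ is open, $m-1=\dim Y_0\le q$.

(ii) If $\xi\in\operatorname{int}\hat A$, then $\xi$ minimizes the convex function $y^*\circ\hat F$ on all of $\mathbb R^q$. Consequently $y^*\ge\langle y^*,u\rangle+\varphi_E(u)$ on $\overline{F(\mathbb R^r)+K}$, contrary to the additional assumption. Hence $U\subset\pi\hat F(\partial\hat A)$, and in particular $q\ge1$. The boundary of a convex set has Lebesgue measure zero. Therefore $U$ has zero $q$-dimensional Hausdorff measure, and $m-1\le q-1$. □

## 3. Vector optimization problem and its gap function

Let $S\subset Z$ be a closed convex cone and $C\subset X$ a closed convex set. Let $F:X\to Y$ be continuous and $K$-convex, and let $G:X\to Z$ be continuous and $S$-convex. Assume that $A:=C\cap G^{-1}(-S)\neq\emptyset$.

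The value of (VP) is $\operatorname{val}(\mathrm{VP})=\operatorname{WInf}F(A)$. The value of its Lagrange dual is
$$\operatorname{val}(\mathrm{VP}^*)=\operatorname{WSup}\bigcup_T\operatorname{WInf}\{F(x)+T(G(x)):x\in C\},$$
where $T:Z\to Y$ runs over the continuous linear operators with $T(S)\subset K$. The characterizing set and its two sections are
$$\mathbb H=\bigcup_{x\in C}(G(x)+S)\times(F(x)+K),$$
$$\mathbb E_1=\{y:(0,y)\in\mathbb H\},\qquad \mathbb E_2=\{y:(0,y)\in\overline{\mathbb H}\}.$$

**Proposition 1** (Long and Mo, 2020, Propositions 3–5)**.** *One has $\mathbb E_1=F(A)+K$, $\mathbb E_2+K=\mathbb E_2$, and*
$$\operatorname{val}(\mathrm{VP})=\operatorname{WInf}\mathbb E_1,\qquad\operatorname{val}(\mathrm{VP}^*)=\operatorname{WInf}\mathbb E_2 .$$

We call a problem as above an *admissible problem on $X$* if $\operatorname{val}(\mathrm{VP}^*)\ne\{-\infty_Y\}$, that is, if $\mathbb E_2\ne Y$. The spaces $X,Y$ and the cone $K$ are fixed, while $Z,S,C,F,G$ may vary. For an admissible problem, $\overline{\mathbb E_1}\subset\mathbb E_2$ are upper sets. We denote their functions in $\Phi$ by $\varphi_1\ge\varphi_2$.

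**Definition 1.** The *gap function* and the *contact set* of an admissible problem are
$$\gamma=(\varphi_1-\varphi_2)|_{Y_0},\qquad M=\{u\in Y_0:\gamma(u)=0\}.$$

**Remark 1.** The projection $\pi$ maps $\operatorname{val}(\mathrm{VP})\cap\operatorname{val}(\mathrm{VP}^*)$ homeomorphically onto $M$. So weak zero duality gap means $M\ne\emptyset$, and strong zero duality gap means $M=Y_0$. Moreover, $u\in M$ if and only if the line $\Lambda_u=\{0\}\times(u+\mathbb Rk_0)$ satisfies
$$\overline{\mathbb H\cap\Lambda_u}=\overline{\mathbb H}\cap\Lambda_u.\tag{2}$$
Indeed, the two sides are the half-lines starting at heights $\varphi_1(u)$ and $\varphi_2(u)$. Condition (2) is the one in Long and Mo (2020, Theorem 1).

**Proposition 2.** *Assume that $Y$ is separable and $n\ge m+1$. Then every pair $\varphi_1\ge\varphi_2$ in $\Phi$ arises from an admissible problem on $X$ with $C=X$, a linear objective and one real Lipschitz convex constraint.*

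*Proof.* There is a continuous linear operator $R:X\to Y\times\mathbb R$ with dense range. This is clear for $n<\infty$. Otherwise take a biorthogonal sequence $(x_i,x_i^*)$ in $X\times X^*$ with $\|x_i^*\|=1$, and a dense sequence $(w_i)$ in the unit sphere of $Y\times\mathbb R$. Put $Rx=\sum_i2^{-i}\langle x_i^*,x\rangle w_i$.

Writing $a^+=\max\{a,0\}$, define the Lipschitz convex function
$$g(y,t)=\sqrt{\varphi_1^+(y)^2+t^2}-t+\varphi_2^+(y).$$
Let $F$ be the $Y$-component of $R$, and let $G=g\circ R$ and $S=\mathbb R_+$.

The set $\{g\le0\}=\{\varphi_1\le0\}\times\mathbb R_+$ is convex and has interior points. Hence the range of $R$ meets it in a dense subset, and $\overline{\mathbb E_1}=\{\varphi_1\le0\}$.

Next, $\mathbb H$ lies in the closed set $\{(z,y):\varphi_2(y)\le z\}$, so $\mathbb E_2\subset\{\varphi_2\le0\}$. Conversely, density gives $(g(y,t),y)\in\overline{\mathbb H}$ for all $(y,t)$. If $\varphi_2(y)\le0$, then $g(y,t)\to0$ as $t\to+\infty$, so $y\in\mathbb E_2$. □

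**Example 1.** Let $n=m<\infty$ and identify $X$ with $Y_0\times\mathbb R$. For a nonempty closed convex set $D\subset Y_0$, take $C=X$, $S=\mathbb R_+$ and
$$F(u,t)=u,\qquad G(u,t)=\sqrt{\operatorname{dist}(u,D)^2+t^2}-t.$$
As above, $\mathbb E_1=D+K$ and $\mathbb E_2=\{e^*\ge0\}$. Thus $M=Y_0\cap\overline{D+K}$, which equals $D$ because $e^*$ is uniformly positive.

In what follows, boundaries of subsets of $Y_0$ are taken in $Y_0$.

**Proposition 3.** *Consider an admissible problem, a bounded open set $W\subset Y_0$ and a point $u\in W$.*

(i) *If $\gamma(u)>\sup_{\partial W}\gamma$, then every weight of $\overline{\mathbb E_1}$ at $u$ is uniformly positive.*

(ii) *If $\gamma(u)<\inf_{\partial W}\gamma$, then every weight of $\mathbb E_2$ at $u$ is uniformly positive.*

*Proof.* Let $y_1^*$ and $y_2^*$ be weights of $\overline{\mathbb E_1}$ and $\mathbb E_2$ at $u$. For $k\in K$ one has $\gamma(u+\pi k)=\varphi_1(u+k)-\varphi_2(u+k)$. By (1) and monotonicity,
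$$\gamma(u)-\langle y_1^*,k\rangle\le\gamma(u+\pi k)\le\gamma(u)+\langle y_2^*,k\rangle.\tag{3}$$
Put $y^*=y_1^*$ in case (i) and $y^*=y_2^*$ in case (ii), and let $K_\delta=\{k\in K:\langle y^*,k\rangle\le\delta\}$.

For small $\delta>0$, (3) shows that the convex set $u+\pi(K_\delta)$ misses $\partial W$. It contains $u$, so it lies in $W$. Hence $\pi(K_\delta)$ is bounded. The identity
$$k=\pi k+(\langle y^*,k\rangle-\langle y^*,\pi k\rangle)k_0$$
now shows that $K_\delta$ is bounded. By homogeneity, $y^*$ is uniformly positive. □

**Proposition 4.** *Assume that $n<\infty$ and that $K$ has a bounded base. For an admissible problem and each convex neighborhood $V$ of $0$ in $Z$, put*
$$A_V=\overline{\{x\in C:G(x)\in V-S\}}.$$
*Then $\bigcap_VA_V=A$, and the systems $(F,A)$ and $(F,(A_V))$ have images $\overline{\mathbb E_1}$ and $\mathbb E_2$, respectively. If $\gamma\not\equiv0$, they have a common improving vector.*

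*Proof.* The sets $A_V$ are convex and downward directed, and $A\subset A_V\subset C$. By continuity, $G(A_V)\subset\overline{V-S}\subset2V-S$. Since $S$ is closed, $\bigcap_VA_V=A$.

By the definition of $\mathbb H$ and the continuity of $F$, one has $(0,y)\in\overline{\mathbb H}$ if and only if $y\in\overline{F(A_V)+K}$ for all $V$. This identifies the second image, and Proposition 1 identifies the first.

The two systems have the same improving vectors. If there are none, both images equal $F(A)+K$ by Lemma 3, and $\gamma\equiv0$. □

## 4. Contact sets and zero duality gap

Let $\tau_K$ be the topology on $Y_0$ generated by the sets
$$Y_0\cap(y+\operatorname{int}K),\qquad\{u\in Y_0:\langle y^*,u\rangle<\alpha\}\qquad(y\in Y,\ y^*\in B,\ \alpha\in\mathbb R).\tag{4}$$

**Theorem 1.** *Assume that $Y$ is separable and $n\ge m+1$. For $M\subset Y_0$, the following are equivalent:*

(i) *$M$ is the contact set of an admissible problem on $X$;*

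(ii) *$M$ is $\tau_K$-closed.*

*If $K$ has a bounded base, then $\tau_K$ is the norm topology.*

*Proof.* [(i)⟹(ii)] Let $\varphi\in\Phi$ and $u\in Y_0$, and let $y^*$ be a weight of $\{\varphi\le0\}$ at $u$. For $\varepsilon>0$, the conditions
$$v\in u-\varepsilon k_0+\operatorname{int}K,\qquad\langle y^*,v-u\rangle<\varepsilon$$
define a $\tau_K$-neighborhood of $u$. On it, $|\varphi(v)-\varphi(u)|\le\varepsilon$ by monotonicity and (1). Thus every gap function is $\tau_K$-continuous.

[(ii)⟹(i)] Let $\mathcal O$ consist of the sets
$$[\varphi>\psi]=\{u\in Y_0:\varphi(u)>\psi(u)\},\qquad\varphi,\psi\in\Phi.$$
Replacing $\varphi$ by $\max\{\varphi,\psi\}$, we may always assume $\varphi\ge\psi$. By Proposition 2, it is therefore enough to show that $\mathcal O$ contains every $\tau_K$-open set.

The sets (4) belong to $\mathcal O$, since they equal $[-e^*>\varphi_{y+K}]$ and $[\alpha-y^*>-e^*]$. The family $\mathcal O$ is stable under finite intersections, since
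$$[\varphi>\psi]\cap[\varphi'>\psi']=\left[\frac{\varphi+\varphi'}2>\max\left\{\frac{\psi+\varphi'}2,\frac{\varphi+\psi'}2\right\}\right].$$

It is also stable under countable unions. Given $\varphi^j\ge\psi^j$ in $\Phi$, choose $c_j>0$ with
$$\sum_jc_j=1,\qquad\sum_jc_j(|\varphi^j(0)|+|\psi^j(0)|)<\infty.$$
By Lemma 1(i), the series $\varphi=\sum_jc_j\varphi^j$ and $\psi=\sum_jc_j\psi^j$ converge everywhere. They belong to $\Phi$, and $[\varphi>\psi]=\bigcup_j[\varphi^j>\psi^j]$.

Every nonempty $\tau_K$-open set is thus a union of members of $\mathcal O$. These members are norm-open and $Y_0$ is separable, so countably many of them suffice. Hence the union belongs to $\mathcal O$, as does $\emptyset=[\varphi>\varphi]$.

Finally, suppose that $\langle e^*,k\rangle\ge c\|k\|$ on $K$. If $u,v\in Y_0$ and $v\in u-\varepsilon k_0+K$, then $\|v-u\|\le\varepsilon(c^{-1}+\|k_0\|)$. So $\tau_K$ is the norm topology. □

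**Example 2.** Let $X=Y=C[0,1]$ with the usual cone, $k_0=1$ and $\langle e^*,y\rangle=\int_0^1y$. The set $\{u\in Y_0:\min u\le-1\}$ is a contact set, because its complement appears in (4). Its mirror image $\{u\in Y_0:\max u\ge1\}$ is not. To see this, take disjointly supported functions $b_j\ge0$ of norm $2$. They converge weakly to $0$. The functions $b_j-\int_0^1b_j$ eventually belong to the second set, and they converge to $0$ in $\tau_K$.

**Definition 2.** An admissible problem satisfies the *maximum principle* if
$$\sup_W\gamma\le\sup_{\partial W}\gamma$$
for every nonempty bounded open set $W\subset Y_0$. It satisfies the *minimum principle* if $\inf_W\gamma\ge\inf_{\partial W}\gamma$ for all such $W$.

**Theorem 2.** *Assume that $Y$ is separable. The following are equivalent:*

(i) *some admissible problem on $X$ violates the maximum principle;*

(ii) *$K$ has a bounded base and $n\ge m+1$;*

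(iii) *every closed subset of $Y_0$ is the contact set of an admissible problem on $X$.*

*The implication* (i)⟹(ii) *holds without separability.*

*Proof.* [(i)⟹(ii)] For some bounded open $W$, the open set
$$U=\{u\in W:\gamma(u)>\sup\nolimits_{\partial W}\gamma\}$$
is nonempty. By Proposition 3(i), all weights of $\overline{\mathbb E_1}$ on $U$ are uniformly positive. In particular, $K$ has a bounded base. If $n=\infty$, nothing remains to be proved.

Let $n<\infty$. Since $\gamma>0$ on $U$, Proposition 4 shows that the system $(F,A)$ is not reduced. For $u\in U$ we have $\varphi_2(u)<\varphi_1(u)$ and
$$u+\varphi_2(u)k_0\in\mathbb E_2\subset\overline{F(X)+K}.$$
Lemma 5(ii) gives $m\le n-1$.

[(ii)⟹(iii)] This follows from Theorem 1.

[(iii)⟹(i)] Let $W$ be the open unit ball of $Y_0$, and take a problem with contact set $Y_0\setminus W$. □

**Corollary 1.** *Assume that $K$ has no bounded base, or that $n$ is finite and $n\le m$. If an admissible problem satisfies* (2) *for all $u$ on the boundary of a bounded open set $W\subset Y_0$, then it satisfies* (2) *throughout $W$. In particular, it has strong zero duality gap if and only if $\operatorname{val}(\mathrm{VP})\setminus\operatorname{val}(\mathrm{VP}^*)$ is bounded.*

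*Proof.* The maximum principle holds by Theorem 2, and Remark 1 gives the first assertion. For the second, note that $Y_0\setminus M=\pi(\operatorname{val}(\mathrm{VP})\setminus\operatorname{val}(\mathrm{VP}^*))$ and take for $W$ a large ball. □

**Example 3.** Let $K=\mathbb R^2_+$, $k_0=(1,1)$ and $Y_0=\{(s,-s):s\in\mathbb R\}$. Minimize $(x_1,x_2)$ over $C=\mathbb R_+^2\times\mathbb R$ subject to
$$\sqrt{((1-x_1-x_2)^+)^2+x_3^2}-x_3\le0.$$
Here $\mathbb E_1=\{y\in\mathbb R^2_+:y_1+y_2\ge1\}$ and $\mathbb E_2=\mathbb R^2_+$, so $\gamma(s,-s)=(\frac12-|s|)^+$. The gap is confined to a bounded interval. This is impossible with two variables: by Corollary 1 and Example 1, the nonempty contact sets for $n=m=2$ are exactly the closed intervals, bounded or not.

**Theorem 3.** *Assume that $Y$ is separable. The following are equivalent:*

(i) *some admissible problem on $X$ violates the minimum principle;*

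(ii) *$K$ has a bounded base and $n\ge m$.*

*The implication* (i)⟹(ii) *holds without separability.*

*Proof.* [(i)⟹(ii)] For some bounded open $W$, the open set
$$U=\{u\in W:\gamma(u)<\inf\nolimits_{\partial W}\gamma\}\tag{5}$$
is nonempty. By Proposition 3(ii), all weights of $\mathbb E_2$ on $U$ are uniformly positive, so $K$ has a bounded base. Suppose that $n<\infty$. Since $\gamma>0$ on $\partial W\neq\emptyset$, the system $(F,(A_V))$ is not reduced. Lemma 5(i) gives $m-1\le n-1$.

[(ii)⟹(i)] If $n\ge m+1$, Lemma 2(i) and Proposition 2 give a problem with $\gamma(u)=\eta\|u\|$. Otherwise $n=m<\infty$, and we use Example 1 with $D=\{0\}$. In both cases the minimum principle fails on the unit ball. □

When $n=m<\infty$, the gap can therefore vanish on a bounded set only. The next theorem determines the topology of such a set. It shows, for instance, that the two values may meet in exactly one point but never in exactly two.

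**Theorem 4.** *Let $m<\infty$, and suppose that the contact set $M$ of an admissible problem has a bounded connected component. Then $n\ge m$. If $n=m$, the whole set $M$ is homeomorphic to a compact convex subset of $\mathbb R^{m-1}$.*

By Example 1, every nonempty compact convex subset of $Y_0$ occurs when $n=m$.

*Proof.* A compact component of a locally compact Hausdorff space is contained in a compact open subset. So there is a nonempty compact set $M_0\subset M$ that is open in $M$. Choose a bounded open set $W\supset M_0$ with $\overline W\cap M=M_0$. Then $\min_{\partial W}\gamma>0$, so the set $U$ in (5) contains $M_0$. Theorem 3 gives $n\ge m$.

Now let $n=m$. Recall that all weights of $\mathbb E_2$ on $U$ are uniformly positive. Write $y(u)=u+\varphi_2(u)k_0$.

$(\alpha_1)$ *We eliminate one variable.* Apply Lemma 4 to both systems of Proposition 4, using a common improving vector. This gives a single mapping $\tilde F:\mathbb R^{m-1}\to Y$ and closed convex sets
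$$\tilde A\subset A':=\bigcap_V\tilde A_V.$$
By Lemma 5(i), the system $(\tilde F,(\tilde A_V))$ is reduced. So is $(\tilde F,\tilde A)$, because recession directions of $\tilde A$ are recession directions of $A'$. Lemma 3 yields
$$\overline{\mathbb E_1}=\tilde F(\tilde A)+K,\qquad\mathbb E_2=\tilde F(A')+K.\tag{6}$$
For $u\in U$, the set
$$\Gamma(u)=\{\xi\in A':\tilde F(\xi)\in y(u)-K\}$$
is nonempty and convex. Applying a weight at $u$ shows that $\tilde F=y(u)$ on $\Gamma(u)$.

$(\alpha_2)$ *Each $\Gamma(u)$ is a single point.* Suppose that $\xi\pm d\in\Gamma(u)$ with $d\ne0$. The directional derivative
$$P(h)=\lim_{t\downarrow0}\frac{\tilde F(\xi+th)-\tilde F(\xi)}t$$
exists, since it exists after composition with each element of $K^+$, and $K^+$ spans the finite-dimensional space $Y^*$. The mapping $P$ is positively homogeneous and $K$-convex, and
$$\tilde F(\xi+h)-\tilde F(\xi)\in P(h)+K.\tag{7}$$
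As $\tilde F$ is constant on $[\xi-d,\xi+d]$, we have $P(\pm d)=0$. Subadditivity of $P$ and pointedness of $K$ then give $P(h+sd)=P(h)$ for all $s\in\mathbb R$.

The convex cone $N=\overline{\mathbb R_+(A'-\xi)}$ contains $\mathbb Rd$. Restricting $P$ and $N$ to a complement of $\mathbb Rd$, we see that the cone
$$Q=\overline{P(N)+K}$$
is the image of a system with $m-2$ variables.

A weight $y^*$ of $\mathbb E_2$ at $u$ is nonnegative on $Q$, because $\xi$ minimizes $y^*\circ\tilde F$ on $A'$. Hence $Q\ne Y$. By (6) and (7), $Q\supset\mathbb E_2-y(u)$. Any weight of $Q$, at any point, is nonnegative on the cone $Q$. It is therefore a weight of $\mathbb E_2$ at $u$, and so is uniformly positive. Lemma 5(i), applied to $Q$, gives $m-1\le m-2$, a contradiction.

$(\alpha_3)$ *The set $M_0$ is homeomorphic to $\tilde A$.* Regard $\Gamma$ as a map $U\to\mathbb R^{m-1}$. Its graph is closed in $U\times\mathbb R^{m-1}$. Its range is bounded by Lemma 3, since $y(U)\subset\lambda k_0-K$ for large $\lambda$. Hence $\Gamma$ is continuous. It is injective, because $\pi\tilde F(\Gamma(u))=u$. By Brouwer's invariance of domain, $\Gamma(U)$ is open in $\mathbb R^{m-1}$.

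For $u\in U$, one has $\gamma(u)=0$ if and only if $y(u)\in\overline{\mathbb E_1}$. By (6), this is equivalent to $\Gamma(u)\in\tilde A$. Thus
$$\Gamma(M_0)=\tilde A\cap\Gamma(U).$$
This set is nonempty, compact and open in the connected set $\tilde A$, so it equals $\tilde A$. Hence $\Gamma$ is a homeomorphism of $M_0$ onto the compact convex set $\tilde A$.

$(\alpha_4)$ *Finally, $M=M_0$.* Let $v\in M$. By (6) and $(\alpha_3)$, we can write $y(v)=y(u)+k$ with $u\in M_0$ and $k\in K$. A weight of $\mathbb E_2$ at $v$ must vanish at $k$, so it is also a weight at $u$. It is then uniformly positive, whence $k=0$ and $v=u$. □

**Remark 2.** The threshold in Theorem 2 fails for convex data with no continuity assumption. Let $m<\infty$ and $X=Y_0\times\mathbb R$. Given $\varphi_1\ge\varphi_2$ in $\Phi$, take $C=Y_0\times\mathbb R_+$, $S=\mathbb R_+$ and $G(u,t)=t$. Define $F$ on $C$ by
$$F(u,0)=u+\varphi_1(u)k_0,\qquad F(u,t)=u+\varphi_2(u)k_0\quad(t>0).$$
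This convex problem has gap function $\varphi_1-\varphi_2$, although $n=m$.

## 5. A special case: Linear programming over second-order cones

Let $Y=\mathbb R^m$. By a *second-order cone program* we mean an admissible problem in which $C=X$ has any finite dimension, $F$ is linear, $G$ is affine, and $S$ is a finite product of cones
$$\mathcal L^q=\{(w,t)\in\mathbb R^{q-1}\times\mathbb R:\|w\|_2\le t\},\qquad q\ge1.$$
Linear equations are included as pairs of inequalities.

A set is *representable* if it has the form $\{Pw:Qw\in S\}$, with $P,Q$ affine maps on a finite-dimensional space and $S$ such a product. We use two known facts.

- Functions with representable epigraphs are stable under sums, positive multiples, finite maxima and affine substitutions. They include the norms $\|\cdot\|_{p}$ for positive integers $p$ (Ben-Tal and Nemirovski, 2001, Lecture 3).
- Every closed semialgebraic set is a finite union of finite intersections of sets $\{p\le0\}$ with $p$ a polynomial (Bochnak *et al.*, 1998, Theorem 2.7.2).

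**Theorem 5.** *Assume that $m<\infty$ and that $K$ is semialgebraic. For $M\subset Y_0$, the following are equivalent:*

(i) *$M$ is the contact set of a second-order cone program;*

(ii) *$M$ is closed and semialgebraic.*

*Proof.* [(i)⟹(ii)] The function $\gamma$ is continuous. By the Tarski–Seidenberg theorem, the sets $\mathbb H$, $\mathbb E_1$, $\mathbb E_2$ and the graph of $\gamma$ are semialgebraic.

[(ii)⟹(i)] Let $\mathcal R$ be the class of Lipschitz convex functions on $Y_0$ with representable epigraphs.

$(\beta_1)$ *There are $f_1\ge f_2$ in $\mathcal R$ with $M=\{f_1=f_2\}$.* By polarization, a polynomial $p$ of degree at most $2q$ is a linear combination of $2q$-th powers of affine functions. Thus
$$p(u)=\|a(u)\|_{2q}^{2q}-\|b(u)\|_{2q}^{2q}$$
for suitable affine maps $a,b$. Hence $\{p\le0\}$ is the zero set of
$$\max\{\|a(u)\|_{2q},\|b(u)\|_{2q}\}-\|b(u)\|_{2q}.$$
Nonnegative differences of functions in $\mathcal R$ are stable under sums. They are also stable under minima, since
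$$\min\{f_1-f_2,g_1-g_2\}=f_1+g_1-\max\{f_2+g_1,f_1+g_2\}.$$
Sums and minima give the intersections and unions of the zero sets, which proves the claim.

After multiplying both functions by a small positive constant, Lemma 2(i) gives $f_i\circ\pi-e^*\in\Phi$. The corresponding upper sets $E_1\subset E_2$ are linear images of the epigraphs of $f_1,f_2$. So they have representations
$$E_i=\{P_iw:Q_iw\in S_i\},\qquad i=1,2.$$

$(\beta_2)$ *We may assume that $Q_2\bar w\in\operatorname{int}S_2$ for some $\bar w$.* This is facial reduction (Borwein and Wolkowicz, 1981). Take $\bar w$ in the relative interior of $Q_2^{-1}(S_2)$. Let $S'$ be the face of $S_2$ that has $Q_2\bar w$ in its relative interior. Then $Q_2^{-1}(S_2)=Q_2^{-1}(S')$.

Each face of $\mathcal L^q$ is zero, a ray or the whole cone, so $S'$ is linearly isomorphic to a product of second-order cones. Replace $S_2$ by $S'$, viewed in its span, and restrict $w$ to the affine space $Q_2^{-1}(\operatorname{span}S')$.

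$(\beta_3)$ *We construct the program.* In the variables $(y,w_1,w_2,s,t)$, minimize $y$ subject to
$$y=P_2w_2,\quad Q_2w_2\in S_2,\quad y+sk_0=P_1w_1,\quad Q_1w_1\in S_1,\quad(s,t,t)\in\mathcal L^3.$$
The last constraint says that $s=0$ and $t\ge0$. Hence $\mathbb E_1=E_1$.

Let $y\in E_2$ and choose $s$ with $y+sk_0\in E_1$. All constraints but the last can then be satisfied. The last is violated by at most $\sqrt{s^2+t^2}-t$, which tends to $0$ as $t\to+\infty$. Hence $E_2\subset\mathbb E_2$.

Conversely, let $y\in\mathbb E_2$. There are $w^j$, $k^j\in K$ and $z^j\to0$ such that
$$P_2w^j+k^j\to y,\qquad Q_2w^j+z^j\in S_2.$$
For fixed $\theta\in(0,1)$ and all large $j$,
$$Q_2\big((1-\theta)w^j+\theta\bar w\big)=(1-\theta)(Q_2w^j+z^j)+\big(\theta Q_2\bar w-(1-\theta)z^j\big)\in S_2.$$
Since $E_2$ is closed and $E_2+K=E_2$, it follows that $(1-\theta)y+\theta P_2\bar w\in E_2$. Letting $\theta\to0$ gives $y\in E_2$.

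Thus $\mathbb E_2=E_2$. The program is admissible, its gap function is $f_1-f_2$, and its contact set is $M$. □
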